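# Identifiability of Generative Models for Missing Not at Random Data: A Counterexample and a Short Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are missing not at random (MNAR), different generative models can fit the observed entries equally well and still disagree about the missing ones. The main theorem of Ma and Zhang (2021) asserts that correct specification, subset identifiability and positivity rule this out. We show that the theorem is false as stated, so it has no proof at full strength, simpler or otherwise. A Gaussian decoder with logistic missingness satisfies every hypothesis, yet has at least $2^D$ maximum likelihood solutions in dimension $D$, each with a different data distribution. We then strengthen two hypotheses and obtain the original conclusion from a single chain of inequalities. The corrected theorem still allows self-masking and latent-dependent missingness, and it needs no complete cases. A converse shows that neither strengthening can be dropped.

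## 1 Introduction

A generative model is useful for imputation only to the extent that incomplete records determine it. Whether they do depends on why entries are missing.

In Rubin's classification [1], missingness may be independent of the data (MCAR), may depend on the observed entries only (MAR), or may depend on the unobserved entries too (MNAR). In the last case, a change in the data distribution can be offset by a change in the missing mechanism.

Ma and Zhang [2, Proposition 1] state conditions under which maximum likelihood (ML) nevertheless recovers the data distribution, and they base their imputation model GINA on this result. Our aim was a simpler proof of it. **That aim cannot be met, because the statement is false. The positive results below use modified hypotheses.** We contribute the following.

- We give a counterexample in every dimension and locate the invalid step in the published proof (Section 3.1). The example adapts an identity of Miao, Ding and Geng [3].
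- We prove a corrected theorem in three lines, together with a converse (Sections 3.2 and 3.3). The density comparison behind it has close precedents [4, 5, 6].
- We examine concrete decoders. We also show that the original hypotheses suffice for a restricted class of mechanisms, by applying an argument of Mohan, Pearl and Tian [7] blockwise (Section 4).

No proof here relies on a result of [2].

## 2 Backgrounds

### 2.1 Problem setting

**Basic notation.** The data are $X=(X_1,\dots,X_D)$, indexed by $\mathcal I=\{1,\dots,D\}$. The latent variable is $Z\in\mathbb R^H$. The mask $R\in\{0,1\}^D$ has $R_d=1$ when $X_d$ is recorded. A record is the pair $(X_o,R)$ with $o=\{d:R_d=1\}$, and we call its distribution the *observed law*. Thus $o$ is random, whereas $O$ and $B$ always denote fixed index sets.

Densities are taken with respect to a product of fixed $\sigma$-finite measures, and relations between them hold almost everywhere. We write $\varphi$ for the standard normal density and $\sigma(s)=1/(1+e^{-s})$.

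**Problem setting.** A model $p_{\theta,\lambda}$ has a parameter $\theta$ for the reference distribution $p_\theta(X)$ and a parameter $\lambda$ for the missing mechanism. Given a ground truth $p_{\mathcal D}$ with reference parameter $\theta^*$, the set of ML solutions is
$$
\Theta=\operatorname*{arg\,max}_{(\theta,\lambda)\in\Omega_\theta\times\Omega_\lambda}\ \mathbb E_{\mathcal D}\log p_{\theta,\lambda}(X_o,R). \tag{1}
$$
If $\mathbb E_{\mathcal D}\log p_{\mathcal D}(X_o,R)$ is not finite, we subtract $\log p_{\mathcal D}(X_o,R)$ inside the expectation.

**Definition 2.1 (Identification).** The parameter $\theta^*$ is *identified* if $\Theta=\{\theta^*\}\times\Theta_\lambda$ for some nonempty set $\Theta_\lambda$.

### 2.2 What maximum likelihood determines

Gibbs' inequality states that $\mathrm{KL}(P\|Q)\ge0$, with equality exactly when $P=Q$. So if some parameter reproduces the true observed law, then $\Theta$ is precisely the set of parameters that do.

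For $O\subseteq\mathcal I$, define the sub-probability density
$$
q^O_{\theta,\lambda}(x_O)=p_\theta(x_O)\,P_{\theta,\lambda}(R_O=1\mid X_O=x_O),
$$
where $R_O=1$ means that every coordinate in $O$ is recorded. Define $q^O_{\mathcal D}$ likewise, and put $q^\emptyset=1$. Whether an event $\{R_O=1,\ X_O\in A\}$ has occurred can be read from the record. Hence, for a correctly specified model,
$$
q^O_{\theta,\lambda}=q^O_{\mathcal D}\qquad\text{for all }(\theta,\lambda)\in\Theta\text{ and all }O\subseteq\mathcal I. \tag{2}
$$
Equation (2) fixes a product of two factors. The difficulty under MNAR is to separate them.

## 3 Model identifiability under MNAR

### 3.1 The original conditions are not sufficient

We restate the hypotheses of [2] under their original labels.

**Data setting D1 and model assumption A1.** The model is
$$
p_{\theta,\lambda}(x,r)=\int p(z)\prod_d p_{\theta_d}(x_d\mid z)\prod_d p_{\lambda_d}(r_d\mid x,z)\,dz, \tag{3}
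$$
and $p_{\mathcal D}=p_{\theta^*,\lambda^*}$ for some $(\theta^*,\lambda^*)\in\Omega_\theta\times\Omega_\lambda$.

**Assumption A2 (subset identifiability).** The set $\mathcal I$ is partitioned into blocks, and for each block $B$ the marginal $p_\theta(X_B)$ determines $(\theta_d)_{d\in B}$.

**Assumption A3 (positivity).** There are sets $O'_1,O'_2,\dots$ covering $\mathcal I$, each a union of blocks, such that $p_{\mathcal D}(x,R=\mathbf 1_{O'_l})>0$ for all $x$ and $l$. Here $\mathbf 1_O$ is the mask that records exactly $O$.

Proposition 1 of [2] claims that D1 and A1–A3 imply that $\theta^*$ is identified. The following result contradicts it (proof in Appendix A).

**Proposition 1 (Counterexample).** *For any $D\ge1$, take $\Omega_\theta=\Omega_\lambda=\mathbb R^D$ in (3), with*
$$
Z\sim\mathcal N(0,1),\qquad X_d\mid Z\sim\mathcal N(\theta_d+Z,\,1),\qquad P(R_d=1\mid X,Z)=\sigma\big(\lambda_d(X_d-Z)\big).
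$$
*Let $\theta_d^*=1$ and $\lambda_d^*=-2$ for all $d$. Then D1 and A1–A3 hold, but $(t,-2t)\in\Theta$ for every $t\in\{-1,1\}^D$.*

**Effect on imputation.** For $\theta=(s,\dots,s)$ and $d\notin O$, Gaussian conditioning gives
$$
\mathbb E_\theta[X_d\mid X_O]=\frac{s+\sum_{j\in O}X_j}{1+|O|}.
$$
The ML solutions $s=1$ and $s=-1$ therefore disagree on every missing entry.

**Remark (the invalid step).** Appendix C of [2] first shows that the law of $(X_{O'_l},R)$ determines $\theta_{O'_l}$. This requires summing over *all* masks with $O'_l$ held fixed. The proof then applies that fact to ML solutions. But (1) matches the joint density of $(X_{O'_l},R)$ only at masks that record all of $O'_l$. The remaining terms of the sum need not agree.

What the argument does prove can be said briefly. Replace (1) by $\sum_l\mathbb E_{\mathcal D}\log p_{\theta,\lambda}(X_{O'_l},R)$, with each $O'_l$ fixed. By Gibbs' inequality, a maximizer reproduces the law of each $(X_{O'_l},R)$. It therefore reproduces every block marginal, and A2 gives $\theta=\theta^*$. This objective, however, requires the values of the missing entries.

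**Remark (failure at every parameter).** The problem is not confined to special ground truths. Let $D=1$, let $Z\sim\mathcal N(0,1)$, and let $X$ be binary with $P(X=1\mid Z)=\sigma(\theta+Z)$. Then $\theta\mapsto p=P(X=1)$ is a bijection from $\mathbb R$ to $(0,1)$. Let $\lambda=(a,b)\in(0,1)^2$ be the probabilities of recording a one and a zero. All the hypotheses hold, but the observed law depends only on $pa$ and $(1-p)b$. So every ground truth ties with every $p'$ in the interval $\big(pa,\ 1-(1-p)b\big)$.

### 3.2 Sufficient conditions for identifiability under MNAR

Fix $c\in(0,1]$ and a collection $\mathcal O$ of $L\ge1$ nonempty index sets. These may be the blocks of A2 or the patterns of A3.

**Assumption A2′($c$) (subset separation).** The only $\theta\in\Omega_\theta$ satisfying $p_\theta(x_O)\ge c\,p_{\theta^*}(x_O)$ for every $O\in\mathcal O$ is $\theta^*$.

A probability density that dominates another must equal it. So when $\mathcal O$ is the partition, A2 supplies the case $c=1$. Smaller values of $c$ ask for more.

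**Assumption A3′($c$) (uniform positivity).** For every $O\in\mathcal O$, we have $q^O_{\mathcal D}(x_O)\ge c\,p_{\theta^*}(x_O)$.

Under D1 this says that $P_{\mathcal D}(R_O=1\mid X_O)\ge c$. It constrains only the true mechanism. The other mechanisms in the model are unrestricted, and complete records need never occur.

**Proposition 2 (Sufficient conditions).** *Under D1, A1, A2′($c$) and A3′($c$), the parameter $\theta^*$ is identified.*

The proof, in Appendix B, is the chain $p_\theta\ge q_{\theta,\lambda}=q_{\mathcal D}\ge c\,p_{\theta^*}$.

### 3.3 Which assumptions can be relaxed

**Data–model mismatch.** Proposition 3 of [2] extends the original claim to ground truths whose observed laws embed in the model through an injective reparameterization. The identity map is allowed, so our counterexample refutes that extension too.

Our Proposition 2 does extend to this setting. Its proof uses D1 and A1 only to know that some $(\theta^*,\lambda^*)$ in the search space reproduces the true observed law. The factorization (3) plays no role. Similarly, if A2′($c$) holds up to an equivalence relation on $\Omega_\theta$, then every ML solution has $\theta$ equivalent to $\theta^*$.

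**Separation and positivity.** Neither can be returned to its original form (proofs in Appendix C).

**Proposition 3 (Any two reference distributions can be tied).** *Suppose that $Z$ has a Lebesgue density. Fix a reference family as in (3) and two parameters $\theta^*\ne\theta'$. There is a family of mechanisms of the form (3), containing $\lambda^*$ and $\lambda'$, such that $(\theta^*,\lambda^*)$ and $(\theta',\lambda')$ have the same observed law and, almost surely,*
$$
P_{\theta^*,\lambda^*}(R=\mathbf 1_O\mid X)=\frac1L\min\left\{1,\frac{p_{\theta'}(X_O)}{p_{\theta^*}(X_O)}\right\}\qquad(O\in\mathcal O). \tag{4}
$$

**Corollary 1.** *Suppose that $Z$ has a Lebesgue density, and fix the reference family and $\theta^*$.*

1. *A2′($c$) holds for all $c\in(0,1]$ if and only if $\theta^*$ is identified for every mechanism family and true mechanism that satisfy D1, A1 and A3′($c$) for some $c>0$.*
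2. *Suppose that A2 holds, that $\Omega_\theta$ has at least two points, and that all densities $p_\theta(x_O)$, $O\subseteq\mathcal I$, are finite and positive. Then there are a mechanism family and a true mechanism for which D1 and A1–A3 hold and $\theta^*$ is not identified.*

Part 1 says that separation is exactly the condition needed under uniform positivity. Part 2 says that, for Gaussian decoders with a continuous latent variable, no strengthening of A2 alone can rescue the original claim unless it leaves only one parameter.

## 4 Consequences for generative imputation models

**Linear Gaussian decoders.** For some families, separation follows from A2 (proof in Appendix D).

**Proposition 4 (Gaussian blocks).** *Suppose that A2 holds and that each block marginal $p_\theta(X_B)$ is a nondegenerate Gaussian whose covariance trace does not depend on $\theta$. Then A2′($c$) holds for every $c\in(0,1]$, with $\mathcal O$ the partition.*

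This covers the reference family of Proposition 1. It also covers the factor model
$$
X_d=\mu_d+w_dZ+\sqrt{1-w_d^2}\,\epsilon_d,
$$
with independent standard normal $Z,\epsilon_d$, unknown $\mu_d\in\mathbb R$ and $w_d\in(0,1)$, and blocks of size at least three. There A2 holds because the covariance matrix satisfies $w_i^2=\Sigma_{ij}\Sigma_{ik}/\Sigma_{jk}$ for distinct $i,j,k$. Both models are identified whenever each block's conditional probability of being recorded is bounded away from zero, including under self-masking.

**Neural decoders.** Separation usually fails for these. Suppose that $Z\sim\mathcal N(0,I_H)$, with density $\varphi_H$. Obtain $\theta_a\ne\theta^*$ by multiplying the decoder's first-layer weights, assumed not all zero, by $a>1$. Then
$$
p_{\theta_a}(x_O)=a^{-H}\int p_{\theta^*}(x_O\mid z)\,\varphi_H(z/a)\,dz\ \ge\ a^{-H}p_{\theta^*}(x_O).
$$
Taking $a$ close to $1$ violates A2′($c$) for any given $c<1$.

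GINA's auxiliary variable $U$ does not by itself remove the counterexample either. The calculation in Appendix A is conditional on $Z$. It is unchanged if the prior becomes $p(Z\mid U)$ and $Z$ is replaced by any $f_d(Z)$ in both the decoder and the mechanism. The tied reference distributions are distinct translates of one another, so they also survive passing to equivalence classes of parameters with the same law.

**Restricting the mechanism instead.** For flexible decoders, one can keep A2 and A3 unchanged and exclude self-masking and latent-dependent missingness (proof in Appendix E).

**Proposition 5 (No self-masking within blocks).** *Assume D1 and A1–A3. Suppose that, for every $\lambda$, every block $B$ and every $d\in B$, the probability $p_{\lambda_d}(R_d=1\mid x,z)$ depends only on $x_{B\setminus\{d\}}$. Then $\theta^*$ is identified.*

## 5 Related works

Non-identifiability of a normal outcome under logistic missingness is known. Miao, Ding and Geng [3, Example 3] give the scalar identity on which Proposition 1 rests, and they credit a similar example to Wang, Shao and Kim [8]. We embed it in the model (3) and verify the hypotheses of [2]. Morikawa, Kano and Sugasawa [9, Section S3.6] give another pair of Gaussian distributions with the same observed law. We are not aware of an earlier explicit refutation of the theorem of [2].

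The inequality $p_\theta\ge q_{\mathcal D}$ underlies Manski's worst-case bounds [4], of which our binary example is an instance. The closest result to Propositions 2 and 3 is due to Cai et al. [5, Theorem 4.3]. They characterize identification of treatment effects under overlap by a two-sided density-ratio condition. T. Ma et al. [6] describe MNAR observed laws by density bounds and show that Gaussian means can be estimated consistently under uniform positivity. We claim no novelty for this principle. Our version is one-sided, handles several patterns without complete cases, and has a converse inside the factorized class (3).

A separate line of work restricts the mechanism. Proposition 5 is a blockwise form of the recoverability argument of Mohan, Pearl and Tian [7]. Xie, Xue and Wang [10] study deep latent variable models under a conditional no-self-censoring assumption, which excludes the self-masking allowed in [2]. They also use a continuous latent variable to represent dependence among mask entries, as we do in Appendix C. The truncated ratio in (4) is borrowed from the Metropolis acceptance rule.

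## 6 Conclusion

Subset identifiability and pointwise positivity do not identify a generative model from MNAR data. Subset separation and uniform positivity do, by a three-line argument, and separation is necessary when the mechanism family is otherwise arbitrary. The main limitation is that ordinary neural decoders are not separated, so guarantees for them require further restrictions, such as those of Proposition 5. These findings concern the theoretical guarantee in [2], not its reported experiments.

## A Proof of Proposition 1

D1 and A1 hold by construction. Since $X_d\sim\mathcal N(\theta_d,2)$, A2 holds for every partition. Since $p_{\mathcal D}(x,r)>0$ for all $x$ and $r$, A3 holds with the partition as the cover.

Take $(\theta,\lambda)=(t,-2t)$ with $t\in\{-1,1\}^D$, and condition on $Z=z$. The pairs $(X_d,R_d)$ are then independent. With $y=x_d-z$, the density of recording the value $x_d$ is
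$$
\varphi(y-t_d)\,\sigma(-2t_dy)=\varphi(y)\,\frac{e^{t_dy-1/2}}{1+e^{2t_dy}}=\frac{e^{-1/2}\varphi(y)}{e^{y}+e^{-y}}=:h(y).
$$
The probability of not recording $X_d$ is therefore $m=1-\int h\in(0,1)$. It follows that
$$
p_{t,-2t}(x_o,r)=m^{D-|o|}\int\varphi(z)\prod_{d\in o}h(x_d-z)\,dz,
$$
which does not depend on $t$. The ground truth is one of these $2^D$ parameters, so all of them lie in $\Theta$ by Gibbs' inequality.

The maximum in (1) is finite. Indeed, the last density is at most $1$, and restricting the integral to $z\in[0,1]$ bounds it below by $e^{-C(1+\|x_o\|^2)}$ for a constant $C$. ∎

## B Proof of Proposition 2

Let $(\theta,\lambda)\in\Theta$. For every $O\in\mathcal O$,
$$
p_\theta(x_O)\ \ge\ q^O_{\theta,\lambda}(x_O)\ =\ q^O_{\mathcal D}(x_O)\ \ge\ c\,p_{\theta^*}(x_O).
$$
The three steps use, in order, that a probability is at most one, equation (2), and A3′($c$). Hence $\theta=\theta^*$ by A2′($c$). The set $\Theta$ is nonempty because it contains $(\theta^*,\lambda^*)$. ∎

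## C Proofs of Proposition 3 and Corollary 1

**Matching the observed laws.** Put $m_O=\min\{p_{\theta^*}(x_O),p_{\theta'}(x_O)\}$. For $\eta\in\{\theta^*,\theta'\}$, define a distribution on masks by
$$
\kappa_\eta(\mathbf 1_O\mid x)=\frac{m_O}{L\,p_\eta(x_O)}\qquad(O\in\mathcal O),
$$
taking the value $0$ where $p_\eta(x_O)\in\{0,\infty\}$. Each of these $L$ numbers is at most $1/L$. Give the remaining probability to the all-zero mask.

If $X\sim p_\eta$ and $R\sim\kappa_\eta(\cdot\mid X)$, the observed density at the mask $\mathbf 1_O$ is $m_O/L$ for both values of $\eta$. The all-zero mask takes the remaining mass and reveals no coordinates. So the two observed laws agree, and (4) holds.

**Putting the mechanisms in product form.** Let $F_\eta(\cdot\mid x)$ be the distribution function of the first latent coordinate $Z_1$ given $X=x$. The posterior has the Lebesgue density $p(z)p_\eta(x\mid z)/p_\eta(x)$, so $F_\eta(\cdot\mid x)$ is continuous for $p_\eta$-almost every $x$. Set it to $1/2$ at the other $x$. Under $\eta$, the variable $V=F_\eta(Z_1\mid X)$ is then uniform on $[0,1]$ given $X$.

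Order the masks, cut $[0,1]$ into consecutive intervals of lengths $\kappa_\eta(r\mid X)$, and let $R$ be the label of the interval containing $V$. Under $\eta$, this gives $R\mid X\sim\kappa_\eta$. Moreover, $R$ is a deterministic function of $(X,Z)$, so its conditional law factorizes as in (3).

Finally, take $\Omega_\lambda=\{0,1\}^D$. Let $\lambda_d=0$ select the $d$-th coordinate of the rule built for $\theta^*$, and let $\lambda_d=1$ select that of the rule built for $\theta'$. Set $\lambda^*=(0,\dots,0)$ and $\lambda'=(1,\dots,1)$. ∎

**Proof of Corollary 1.** In part 1, sufficiency is Proposition 2. For necessity, suppose that some $\theta'\ne\theta^*$ violates A2′($c$). By (4), the ground truth constructed in Proposition 3 satisfies A3′($c/L$), yet $(\theta',\lambda')\in\Theta$.

For part 2, apply Proposition 3 to any $\theta'\neq\theta^*$, with $\mathcal O$ the partition of A2. The right side of (4) is everywhere positive, so A3 holds with this partition as the cover. Again $(\theta',\lambda')\in\Theta$. ∎

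## D Proof of Proposition 4

Suppose that $p_\theta(x_B)\ge c\,p_{\theta^*}(x_B)$ for every block. Fix a block, and write the two marginals as $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu^*,\Sigma^*)$. Integrating against $e^{v^\top x_B}$ and taking logarithms gives
$$
v^\top(\mu-\mu^*)+\tfrac12v^\top(\Sigma-\Sigma^*)v\ \ge\ \log c\qquad\text{for all }v.
$$
Scaling $v$ to infinity shows that $\Sigma-\Sigma^*$ is positive semidefinite. Its trace is zero, so it vanishes. The remaining linear function of $v$ is bounded below, so $\mu=\mu^*$. All block marginals therefore agree, and A2 gives $\theta=\theta^*$. ∎

## E Proof of Proposition 5

Fix $(\theta,\lambda)\in\Theta$ and a block $B$. Write $\pi_d(x_{B\setminus\{d\}})$ for the probability under $\lambda$ of recording $X_d$. By (2),
$$
q^B_{\mathcal D}=p_\theta(x_B)\prod_{j\in B}\pi_j,\qquad q_{\mathcal D}^{B\setminus\{d\}}=\int p_\theta(x_B)\prod_{j\in B\setminus\{d\}}\pi_j\,dx_d .
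$$
Since $\pi_d$ does not depend on $x_d$, we obtain
$$
\int q^B_{\mathcal D}\,dx_d=\pi_d\,q_{\mathcal D}^{B\setminus\{d\}}.
$$
By A3, the block $B$ lies in a pattern that has positive density at every $x$. Hence $q^B_{\mathcal D}>0$, and we may divide:
$$
p_\theta(x_B)=q^B_{\mathcal D}\prod_{d\in B}\frac{q_{\mathcal D}^{B\setminus\{d\}}}{\int q^B_{\mathcal D}\,dx_d}.
$$
The right side is the same for every element of $\Theta$, including $(\theta^*,\lambda^*)$. Thus $p_\theta(x_B)=p_{\theta^*}(x_B)$ for every block, and A2 gives $\theta=\theta^*$. ∎
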